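# The number of phases of linear tests needed to solve the feasibility problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network flows; Feasibility problem; Scaling; Linear decision trees; Lower bounds

## Abstract

Ghiyasvand's scaling algorithm decides whether a network with $m$ arcs and integer bounds in $[0,U]$ is feasible. It has $O(\log(mU))$ phases, and each phase needs one comparison for each bound. We ask how far the number of phases can be reduced if the graph is known, a phase may test the signs of any $P\ge m$ affine functions of the bounds simultaneously, and computation between phases is free. For $m\le U\le 2^{\sqrt m}$, we prove that the optimal worst-case number of phases is
$$\Theta\left(1+\frac{\log U}{\log(P/m)+\log\log U}\right).$$
In this range, with $P=\Theta(m)$, the scaling algorithm can therefore be improved by a factor of order $\log\log U$ and by no more. The lower bound also holds for randomized algorithms that never declare an infeasible network feasible. The algorithm for the upper bound is deterministic. In the case of infeasibility, it estimates the least uniform relaxation that repairs the network within a factor of 2. It uses exhaustive search between phases, so it does not improve running times.

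## 1. Introduction

Let $G=(N,A)$ be a directed graph with $n$ nodes and $m$ arcs. Every arc $i\to j$ has integer bounds $0\le l_{ij}\le u_{ij}\le U$. The *feasibility problem* asks whether some flow $x$ satisfies

$$\sum_j x_{ji}-\sum_j x_{ij}=0\quad (i\in N),\tag{1}$$
$$l_{ij}\le x_{ij}\le u_{ij}\quad (i\to j\in A).\tag{2}$$

A flow is *$\delta$-feasible* if it satisfies (1) and violates no bound by more than $\delta$. Let $\delta^*$ be the least $\delta\ge0$ for which such a flow exists. Logarithms are to base 2.

One maximum flow computation solves the problem [1]. Salehi Fathabadi and Ghiyasvand [2] solve it by scaling: they turn a $2\delta$-feasible flow into a $\delta$-feasible one until $\delta<1/m$. Ghiyasvand [3] implements each of these $O(\log(mU))$ phases in $O(mn)$ time. Little room now remains in the running time, since maximum flows with polynomially bounded capacities can be found in almost linear time [4]; see also the preprint [5]. This paper concerns the other factor in the bound of [3], the number of phases.

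**Definition 1.** A *test* returns the sign ($-$, $0$ or $+$) of an affine function of $(l,u)$ with arbitrary real coefficients. A *phase* is a batch of at most $P$ tests, chosen using only the answers of earlier phases. An algorithm knows $G$ and $U$ and learns about the bounds only through tests. All other computation is free. We denote by $\Phi(m,U,P)$ the least number of phases in which the feasibility problem can be solved deterministically on every graph with $m$ arcs.

This is Valiant's parallel comparison model [6] with linear tests. Larger scale factors have long been used to shorten the sequence of scales [7,8], but reading one radix-$r$ digit of every bound in a single phase takes $2m(r-1)$ tests. The total number of operations on flow values is studied in [9]. The decision trees of Kane, Lovett and Moran [10], applied to all cuts, solve the feasibility problem with $O(mn\log m)$ sequential tests.

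The closest lower bound is due to Mulmuley [11]. He used the parametric networks of Carstensen [12] to bound the parallel time of maximum flow without bit operations, for capacities with polynomially many bits. His argument uses an affine family of inputs of constant dimension. A member of such a family is determined by a constant number of its bounds, so it can be identified in $O(1+\log U/\log P)$ phases. That method therefore gives only a constant lower bound in our model when $U$ is polynomial in $m$.

We prove that, for $m\le U\le2^{\sqrt m}$ and $P\ge m$,

$$\Phi(m,U,P)=\Theta\left(1+\frac{\log U}{\log(P/m)+\log\log U}\right).\tag{3}$$

The lower bound uses about $m/\log^2U$ copies of a network of Carstensen's type. For real inputs one could then count faces, as Yao and Rivest [13] do. Our algorithms need only be correct on small integers, so the polyhedron described by their answers may leave the feasible region between lattice points. A similar difficulty arises in the study of relaxation complexity [14]. Lemma 5 overcomes it by extrapolating from two inputs that receive the same answers.

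For the upper bound, we keep the slacks of a $\delta$-feasible flow to a small relative error and predict their next digits. Checking a prediction takes $O(m)$ tests, and only a few predictions fail during the whole run. The analysis uses the analytic centre [15] and a parallel form of the halving method of learning theory [16].

Section 1.1 applies (3) to scaling, and Section 2 lists the known facts that we use. Section 3 proves the lower bound. Section 4 gives the framework of the algorithm, and Section 5 gives its main procedure. Section 6 contains an example, and Section 7 concludes.

### 1.1. Applications to scaling algorithms

(a) *The algorithm of [3].* At scale $\delta$, its current flow is an integer multiple of $\delta$. The rounded network that it solves is thus determined by that flow and the numbers $\lceil l_{ij}/\delta\rceil$ and $\lfloor u_{ij}/\delta\rfloor$. Each of these numbers is obtained from its value at scale $2\delta$ by one test. So the algorithm fits Definition 1 with $P=2m$. In the range of (3), its $\Theta(\log U)$ phases exceed the optimum by a factor $\Theta(\log\log U)$.

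(b) *The similarity assumption* [7]. If $m\le U\le m^{O(1)}$ and $m\le P\le m(\log m)^{O(1)}$, then $\Theta(\log m/\log\log m)$ phases are necessary and sufficient.

(c) *The cost of repair.* Any estimate of a repair cost within a finite factor distinguishes zero from nonzero, so the lower bound applies to it. In the range of (3), estimating $\delta^*$ within a factor of 2 takes the same order of phases as deciding feasibility.

## 2. Positive cuts and sign vectors

For $S\subseteq N$, let $V(S)$ be the sum of the lower bounds of the arcs leaving $S$, minus the sum of the upper bounds of the arcs entering $S$.

**Theorem 1** (Hoffman [17]). *A network is feasible if and only if $V(S)\le0$ for all $S\subseteq N$.*

**Theorem 2** ([2]). *If the bounds are integers and $\delta^*<1/m$, then the network is feasible.*

The next lemma is the standard bound on the number of faces of a hyperplane arrangement; see [18] or the proof of Lemma 2.1 in [10].

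**Lemma 3.** *If $F\ge D$, then $F$ affine functions on $\mathbb R^D$ have at most $\sum_{i\le D}2^i\binom Fi\le(2eF/D)^D$ different sign vectors.*

## 3. The lower bound

We begin with a variant of the networks in [11,12]. Fix $k\ge1$, put $a_i=4^i$ for $0\le i\le k$, and let
$$C=\Big\{a_k+\sum_{i<k}p_ia_i:\ p_i\in\{0,1\}\Big\}.$$
Thus $|C|=2^k$. For parameters $t$ and $z$, put $c_i=a_i(2t-a_i)$. The network $G_k(t,z)$ has nodes $s,s',e_0,\dots,e_k,f_0,\dots,f_k$ and the following arcs.

| Arc | Lower bound | Upper bound |
|---|---|---|
| $s\to e_i$ and $f_i\to s'$ | $0$ | $c_i$ |
| $e_i\to f_j$, $i\ne j$ | $0$ | $2a_ia_j$ |
| $s\to s'$ | $0$ | $2z$ |
| $s'\to s$ | $2\sum_ic_i$ | $2\sum_ic_i$ |

There are $k^2+3k+4<(k+2)^2$ arcs, and every bound is affine in $(t,z)$.

**Lemma 4.** *Let $t_1,t_2\in C$ and $(t,z)=2(t_1,t_1^2)-(t_2,t_2^2)$. Then*

*(a) the bounds of $G_k(t,z)$ are integers in $[0,16^{k+1}]$;*

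*(b) $G_k(t,z)$ is feasible if and only if $t_1=t_2$.*

**Proof.** Write $a=a_k$. Since $C\subset[a,4a/3)$, we have $2a/3<t<5a/3$ and $0<z<3a^2$. Hence $0<c_i<4aa_i$ and $2\sum_i c_i<16a^2$. This gives (a).

Only the arc $s'\to s$ has a positive lower bound, so $V(S)>0$ requires $s'\in S$ and $s\notin S$. For such a set, let $p_i\in\{0,1\}$ indicate $e_i\notin S$, and let $q_i\in\{0,1\}$ indicate $f_i\in S$. Put $X=\sum a_ip_i$, $X'=\sum a_iq_i$ and $\Delta=\{i:p_i\ne q_i\}$. Then

$$\begin{aligned}V(S)&=\sum_ic_i(p_i+q_i)-2\sum_{i\ne j}a_ia_jp_iq_j-2z\\&=2(t^2-z)-2(t-X)(t-X')-\sum_{i\in\Delta}a_i^2.\end{aligned}\tag{4}$$

If $t_1=t_2$, then $z=t^2$. Since $\sum_{j<i}a_j<a_i/2$,
$$-2(t-X)(t-X')\le\tfrac12(X-X')^2\le\tfrac12\Big(\sum_{i\in\Delta}a_i\Big)^2\le\sum_{i\in\Delta}a_i^2.$$
So no cut is positive, and the network is feasible by Theorem 1.

If $t_1\ne t_2$, choose $p=q$ with $X=X'=t_1$. We have $t^2-z=2(t_1-t_2)^2$ and $t-X=t_1-t_2$. So (4) gives $V(S)=2(t_1-t_2)^2>0$. □

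The next lemma shows that a large set of small integer points with the same answers allows an extrapolation of the kind used in Lemma 4. What matters is that the base of the bound contains $F/D$ rather than $F$. The pigeonhole step is of the kind used in [10, Section 3].

**Lemma 5.** *Let $F\ge D\ge2$ and $U\ge5D$. Let $g_1,\dots,g_F$ be affine functions on $\mathbb R^D$ whose sign vector is constant on a set $Y\subseteq\{0,\dots,U\}^D$. If*
$$|Y|>\Big(\frac{18F\log U}{D}\Big)^{6D},$$
*then there are distinct $\xi,\xi'\in Y$ such that $2\xi-\xi'$ has that sign vector too.*

**Proof.** A function that vanishes on $Y$ also vanishes at every $2\xi-\xi'$, so we replace it by the constant 1. After changing signs, we may assume that every $g_f$ is positive on $Y$. We need distinct $\xi,\xi'\in Y$ with $g_f(\xi')<2g_f(\xi)$ for all $f$.

Partition $Y$ recursively, starting with $Z=Y$ and $f=1$. Let $\mu$ be the maximum of $g_f$ on $Z$. Split $Z$ into a *low* part, where $g_f\le\mu/U^2$, and a *high* part, where $g_f>\mu/U^2$. Continue in the low part, if it is nonempty, with the same $f$. Continue in the high part with $f+1$. A branch ends when $f=F+1$.

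We claim that a branch has fewer than $T=5D$ low steps. Suppose that it has $T$. At its $i$th low step, let $\xi_i$ be a point attaining $\mu$, and put $h_i=g_f/\mu$. Then
$$h_i(\xi_i)=1,\qquad 0<h_i(\xi_j)\le U^{-2}\quad(j>i).$$
Consider the $(U+1)^T$ combinations of the vectors $(\xi_j,1)$ with coefficients in $\{0,\dots,U\}$. Their coordinates are integers in $[0,U^3]$, so they take at most $(U+1)^{3D+3}<(U+1)^T$ values. Two of them coincide. Hence there are integers $\nu_j$, not all zero, with $|\nu_j|\le U$ and $\sum_j\nu_j(\xi_j,1)=0$. Let $i$ be the first index with $\nu_i\ne0$. Since $h_i$ is affine, $\sum_j\nu_jh_i(\xi_j)=0$. Therefore
$$1\le|\nu_i|\le\sum_{j>i}|\nu_j|h_i(\xi_j)\le (T-1)/U<1,$$
a contradiction.

A branch is determined by its number of low steps at each $f$. So the number of final parts is at most
$$\binom{F+T}{T}\le\Big(\frac{e(F+T)}T\Big)^T\le\Big(\frac{4F}D\Big)^{5D}.$$

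On a final part, each $g_f$ takes values in some interval $(\mu_f/U^2,\mu_f]$. Divide the part according to the signs of the functions $g_f-2^{-j}\mu_f$, where $1\le f\le F$ and $1\le j\le\lceil2\log U\rceil$. By Lemma 3, this gives at most $(18F\log U/D)^D$ classes. Within a class, each $g_f$ takes values in an interval of the form $(\beta,2\beta]$. The total number of classes is less than $|Y|$, so some class contains two points. They have the required property. □

**Theorem 6.** *Let $m$ be sufficiently large, $m\le U\le2^{\sqrt m}$ and $P\ge m$. There is a connected graph with $m$ arcs and no parallel arcs for which the following holds. If a randomized algorithm with at most $R$ phases never accepts an infeasible input, and accepts each feasible input with probability at least $1/2$, then*
$$R=\Omega\left(1+\frac{\log U}{\log(P/m)+\log\log U}\right).$$

**Proof.** Put $k=\lfloor\frac14\log U\rfloor-1$, $d=\lfloor m/(k+2)^2\rfloor$ and $D=2d$. Then $k\ge2$, $d\ge1$, $16^{k+1}\le U$ and
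$$m/\log^2U\le D\le m/8.$$
Take $d$ copies of $G_k$, each with its own two parameters, and identify their nodes $s$. Add pendant arcs with bounds $0$ and $U$ until there are $m$ arcs. Conservation at all other nodes of a copy implies conservation within that copy at $s$. So the network is feasible exactly when every copy is feasible. On this family, each test is an affine function of the parameter vector in $\mathbb R^D$.

Let
$$Y_0=\{(t_1,t_1^2,\dots,t_d,t_d^2):t_1,\dots,t_d\in C\}\subseteq\{0,\dots,U\}^D.$$
By Lemma 4, the $2^{kd}$ points of $Y_0$ are feasible inputs. For distinct $\xi,\xi'\in Y_0$, the point $2\xi-\xi'$ is a valid input and is infeasible. In particular, $R\ge1$.

Fix the random choices so that the algorithm accepts at least half of $Y_0$ and no infeasible input. By Lemma 3, it has at most $(2eP/D)^{DR}$ sequences of answers on the family. Suppose that distinct $\xi,\xi'\in Y_0$ produce the same accepting sequence. Then $2\xi-\xi'$ must give a different answer to one of its at most $RP$ tests, because otherwise it would be accepted. Lemma 5, with $F=RP$, now gives
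$$2^{kd-1}\le\Big(\frac{2eP}D\Big)^{DR}\Big(\frac{18RP\log U}D\Big)^{6D}.$$
If $R>\log U$, there is nothing to prove. Otherwise both bases are at most $18(P/m)\log^4U$. Taking logarithms and dividing by $D$, we obtain
$$\frac{k-1}2\le7R\log\big(18(P/m)\log^4U\big),$$
which proves the theorem. □

A standard fooling argument shows that any improvement on [3] by more than a constant factor needs tests that combine several bounds.

**Proposition 7.** *If $m\le P=O(m)$ and every test involves only one bound, then a deterministic algorithm needs $\Omega(\log U)$ phases in the worst case.*

**Proof.** Take $d=\lfloor m/2\rfloor$ disjoint directed cycles of length two. Give both arcs of cycle $j$ the bounds $l=u=t_j\in\{0,\dots,U\}$. These $(U+1)^d$ inputs are feasible. Suppose that two of them receive the same answers. Take the first arc of each cycle from one input and the second arc from the other. The resulting input is infeasible and receives the same answers, which is impossible. So Lemma 3 gives $(U+1)^d\le(2eP/d)^{dR}$ for an algorithm with $R$ phases. □

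## 4. The feasibility algorithm

In Sections 4 and 5, $m$ is sufficiently large and $1\le U\le2^m$. Put
$$M=2m,\qquad L=\log(mU),\qquad B=\lceil L^{1/5}\rceil,\qquad\varepsilon=\frac1{8B},\qquad H=\frac{64}{\varepsilon^2}.$$
Then $H=\Theta(L^{2/5})$ and $H\le M$. Products, quotients and inequalities of vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

Write the input as $b=(-l,u)\in\mathbb R^M$, and let $W=\{(x,-x):x\text{ satisfies (1)}\}$. The slack vectors $(x-l+\delta\mathbf 1,\ u-x+\delta\mathbf 1)$ of the $\delta$-feasible flows form the set
$$Q_b(\delta)=\{\sigma\in b+\delta\mathbf 1+W:\ \sigma\ge0\}.$$
We use this notation for arbitrary vectors $b\in\mathbb R^M$ as well.

The algorithm works in *stages*, each of which divides $\delta$ by $B$. It keeps a known vector $\omega>0$ such that every input $b$ consistent with the answers so far satisfies

$$b+\delta\mathbf 1\in\omega(\mathbf 1+p)+W\quad\text{for some }p\text{ with }\|p\|_\infty\le\varepsilon.\tag{5}$$

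Thus some $\delta$-feasible flow has slacks $\omega$, up to relative error $\varepsilon$. In particular, $\delta^*\le\delta$. Initially (5) holds with $\delta=U/\varepsilon$ and $\omega=\delta\mathbf 1$.

At the start of a stage, put $\hat b=\omega-\delta\mathbf 1$. Let $\hat\delta$ be the least $\beta\ge0$ with $Q_{\hat b}(\beta)\ne\emptyset$. Computing it needs no tests.

**Lemma 8.** *If (5) holds, then $|\hat\delta-\delta^*|\le\varepsilon\delta$.*

**Proof.** We have $b\in\hat b+\omega p+W$. If $\tau\in Q_b(\delta^*)$, then
$$(1-\varepsilon)\tau+\varepsilon\omega-(1-\varepsilon)\omega p\in Q_{\hat b}\big((1-\varepsilon)\delta^*+\varepsilon\delta\big).$$
If $\tau\in Q_{\hat b}(\hat\delta)$, then
$$(1-\varepsilon)\tau+\varepsilon\omega+\omega p\in Q_b\big((1-\varepsilon)\hat\delta+\varepsilon\delta\big).$$
Both vectors are nonnegative because $\|p\|_\infty\le\varepsilon$. □

If $\hat\delta>2\varepsilon\delta$, Lemma 8 gives $\hat\delta/2<\delta^*<3\hat\delta/2$. The algorithm then reports infeasibility, with the estimate $\hat\delta$.

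Otherwise, choose $\tau\in Q_{\hat b}(2\varepsilon\delta)$. The set $Q_{\hat b}(\delta)$ contains $\omega>0$. It is bounded, since the two slacks of each arc have a fixed sum. Let $\alpha$ be its analytic centre, that is, its point maximizing $\sum_i\ln\alpha_i$. The optimality condition is

$$\mathbf 1/\alpha\perp W.\tag{6}$$

The vector $(1-4\varepsilon)\tau+2\varepsilon\omega+2\varepsilon\alpha$ lies in $Q_{\hat b}(\beta)$ for some $\beta\le6\varepsilon\delta$. Put $\delta'=\delta/B=8\varepsilon\delta$, and add $(\delta'-\beta)\mathbf 1$ to this vector. We obtain a known vector $v$ with

$$v\in Q_{\hat b}(\delta'),\qquad v\ge2\varepsilon(\omega+\alpha+\delta\mathbf 1).\tag{7}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ with kernel $\{w/v:w\in W\}$, and define

$$y(b)=\frac{16}\varepsilon\,\Pi\Big(\frac{b+\delta'\mathbf 1-v}{v}\Big).\tag{8}$$

Each coordinate of $y(b)$ is a known affine function of the input, so comparing it with a number is one test.

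**Lemma 9.** *If $b$ satisfies (5), then $\|y(b)\|_2^2\le HM$. Given $\hat y$ with $\|y(b)-\hat y\|_\infty\le4$, one can find, without tests, a vector $\omega'>0$ such that (5) holds for $\delta'$ and $\omega'$.*

**Proof.** Put $p'=\omega p/v$. By (5) and (7), we have $\|p'\|_\infty\le1/2$ and $b+\delta'\mathbf 1\in v(\mathbf 1+p')+W$. Hence $y(b)=(16/\varepsilon)\Pi p'$, which gives the first assertion.

Choose any $p''$ with $\|p''\|_\infty\le1/2$ and $\|(16/\varepsilon)\Pi p''-\hat y\|_\infty\le4$. One exists, since $p'$ qualifies. Put $\omega'=v(\mathbf 1+p'')$, so that $\omega'\ge v/2$. The vector $r=\Pi(p'-p'')$ satisfies $\|r\|_\infty\le\varepsilon/2$, and $v(p'-p''-r)\in W$. Therefore $b+\delta'\mathbf 1\in\omega'+vr+W$ and $|vr|\le\varepsilon\omega'$. □

Fig. 1 shows the algorithm. It is correct by Lemmas 8 and 9 and Theorem 2.

```
Begin
  δ := U/ε;  ω := δ·1;
  While δ ≥ 1/m do
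  Begin
    Compute δ̂ from ω and δ;
    If δ̂ > 2εδ, then report "infeasible" and δ̂, and stop;
    Form v and the affine map y as in (7) and (8);
    Repeat the attempt of Section 5 until it produces ŷ;
    Compute ω' by Lemma 9;  ω := ω';  δ := δ/B;
  End;
  Report "feasible";
End.
```

**Fig. 1.** The feasibility algorithm.

## 5. Producing the vector $\hat y$

The coordinates of $y=y(b)$ may all have size of order $B$, so reading them in a single phase could take order $BM$ tests. However, a small fraction of them can be read cheaply. Put $h=\lceil M/H\rceil\le2M/H$.

**Lemma 10.** *For any set $I$ of at most $h$ coordinates, $O(1)$ phases of $O(M)$ tests locate every $y_i$, $i\in I$, in an interval of length at most 1.*

**Proof.** Let $j_i$ be the least integer $j\ge0$ with $|y_i|\le2^j$. By Lemma 9, $|y_i|\le M$, so $j_i$ has $O(L)$ possible values. Since $H=\Theta(L^{2/5})$, an $H$-ary search finds all the $j_i$ in $O(1)$ phases of at most $2Hh\le4M$ tests.

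Now compare $y_i$ with every integer in $[-2^{j_i},2^{j_i}]$. By the Cauchy–Schwarz inequality, the number of these tests is at most
$$\sum_{i\in I}(3+4|y_i|)\le3h+4\sqrt{hHM}=O(M).\qquad\square$$

To predict the other coordinates, we classify the inputs once, before the algorithm starts. Put
$$\zeta=(24H^2)^{-2},\qquad\gamma=\zeta\varepsilon^2/40.$$

**Definition 2.** For each input $b$, fix a vector $\sigma^*\in Q_b(\delta^*)$. The *type* of $b$ is the list of the $M+1$ integers
$$\lfloor\log_{1+\gamma}(\sigma^*_i+1/m)\rfloor\quad(1\le i\le M),\qquad\lfloor\log_{1+\gamma}(\delta^*+1/m)\rfloor.$$

We have $\delta^*\le U$, because the zero flow is $U$-feasible. The two slacks of an arc therefore sum to at most $3U$. So each integer in the list has $O(L/\gamma)=L^{O(1)}$ possible values, and

$$\text{the number of types is at most }\exp(O(M\log L)).\tag{9}$$

The map $y$ changes from stage to stage. The next lemma shows that the same type nearly determines $y(b)$ in every stage.

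**Lemma 11.** *Fix a stage and a type. There is a list of at most $\exp(M/(4H^2))$ vectors such that, for every input $b$ of this type satisfying (5), some vector $c$ in the list has $\|y(b)-c\|_\infty\le1$.*

**Proof.** Fix one such input $b_0$, with associated $\sigma^*$ and $\delta^*$, and let $b$ be another. We have $b_0\in\sigma^*-\delta^*\mathbf 1+W$, and similarly for $b$. The types agree, $\delta^*\le\delta$, and $1/m\le\delta$. Hence
$$b-b_0\in q_0+W\quad\text{for some }q_0\text{ with }|q_0|\le\gamma(\sigma^*+3\delta\mathbf 1).$$
By (5) for $b_0$, the vector $\sigma^*+(\delta-\delta^*)\mathbf 1$ lies in $\omega(\mathbf 1+p)+W$. Also $\omega\in\alpha+W$. So (6) gives
$$\sum_i\frac{\sigma^*_i}{\alpha_i}\le\sum_i\frac{\omega_i(1+p_i)}{\alpha_i}\le2\sum_i\frac{\omega_i}{\alpha_i}=2M.$$
By (8), $y(b)-y(b_0)=\Pi q$, where $q=(16/\varepsilon)q_0/v$. By (7),
$$\|q\|_1\le\frac{16}\varepsilon\cdot\frac\gamma{2\varepsilon}(2M+3M)=\zeta M.$$

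Round $q$ toward zero to an integer vector $q_1$. Then $\|q_1\|_1\le\zeta M$ and $\|q-q_1\|_2^2\le\|q-q_1\|_1\le\zeta M$. Next round $\Pi(q-q_1)$ toward zero to an integer vector $q_2$. Since $\Pi$ does not increase Euclidean length, $\|q_2\|_1\le\|q_2\|_2^2\le\zeta M$. By construction,
$$\|y(b)-(y(b_0)+\Pi q_1+q_2)\|_\infty\le1.$$

So we list the vectors $y(b_0)+\Pi q_1+q_2$ for all integer vectors $q_1,q_2$ of $\ell_1$-norm at most $\zeta M$. The number of choices for each of them is at most
$$\sum_{g\in\mathbb Z^M}\zeta^{\|g\|_1-\zeta M}=\zeta^{-\zeta M}\Big(\frac{1+\zeta}{1-\zeta}\Big)^M\le e^{\zeta M(3+\ln(1/\zeta))}\le e^{3\sqrt\zeta M}.$$
The list has at most $e^{6\sqrt\zeta M}=e^{M/(4H^2)}$ members. □

Call a type *alive* if some input of that type is consistent with all answers so far. An *attempt* starts by collecting the lists of Lemma 11 for all alive types into a multiset $K$. Each member is labelled with its type. Two members $c,c'$ *disagree* at coordinate $i$ if $|c_i-c'_i|>3$. They are *far* if they disagree at more than $h$ coordinates. The attempt has five steps.

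1. Choose a set $I$ of at most $h$ coordinates that minimizes the number of ordered far pairs with no disagreement in $I$.
2. Locate $y_i$ for all $i\in I$ by Lemma 10. Let $K'$ consist of those $c\in K$ for which each $c_i$, $i\in I$, is within distance 1 of the interval found.
3. Choose $c^*\in K'$ that is far from the fewest members of $K'$.
4. Compare every $y_i$ with $c_i^*-4$ and $c_i^*+4$. This determines $J=\{i:|y_i-c^*_i|>4\}$.
5. If $|J|>h$, the attempt *fails*. Otherwise, locate $y_i$ for all $i\in J$ by Lemma 10. Let $\hat y_i$ be a point of the interval found if $i\in J$, and let $\hat y_i=c_i^*$ if $i\notin J$.

**Lemma 12.** *An attempt takes $O(1)$ phases of $m$ tests. If it succeeds, then $\|y-\hat y\|_\infty\le4$. If it fails, then the number of alive types is divided by at least $\exp(M/(4H^2))$.*

**Proof.** A batch of $O(M)$ tests can be split into $O(1)$ phases of $m$ tests. So the first two assertions follow from Lemma 10 and the construction.

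Put $\kappa=\exp(-M/(2H^2))$. If $h$ coordinates are drawn independently and uniformly, they miss all disagreements of a given far pair with probability at most $(1-1/H)^h\le\kappa^2$. Thus at most $\kappa^2|K|^2$ ordered far pairs have no disagreement in the set $I$ of Step 1.

For each consistent input $b$, fix $c(b)\in K$, labelled with the type of $b$, such that $\|y(b)-c(b)\|_\infty\le1$. If $b$ is still consistent after Step 2, then $c(b)\in K'$. In particular, $K'$ is nonempty. No two members of $K'$ disagree in $I$. Hence the number of members of $K'$ that are far from $c^*$ is at most
$$\min\{|K'|,\ \kappa^2|K|^2/|K'|\}\le\kappa|K|.$$

Suppose that the attempt fails, and let $b$ be any input that is still consistent. Then $c(b)$ disagrees with $c^*$ at every coordinate of $J$, so it is far from $c^*$. Therefore at most $\kappa|K|$ types remain alive. By Lemma 11, $|K|$ is at most $\exp(M/(4H^2))$ times the previous number of alive types. This proves the last assertion. □

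**Theorem 13.** *Let $m$ be sufficiently large and $1\le U\le2^m$. On every graph with $m$ arcs, the algorithm of Fig. 1 decides feasibility in $O(\log(mU)/\log\log(mU))$ phases of $m$ tests. On an infeasible network, it returns $\hat\delta$ with $\delta^*/2\le\hat\delta\le2\delta^*$.*

**Proof.** Correctness and the estimate were shown in Section 4. There are $O(L/\log B)=O(L/\log L)$ stages, and each has at most one successful attempt.

The set of alive types never grows, and it always contains the type of the actual input. By (9) and Lemma 12, the number of failed attempts in all stages together is
$$O(H^2\log L)=O(L^{4/5}\log L)=O(L/\log L).$$
Each attempt takes $O(1)$ phases. □

**Theorem 14.** *Equation (3) holds, with absolute constants, for all sufficiently large $m$, all $m\le U\le2^{\sqrt m}$ and all $P\ge m$. The same bounds hold for estimating $\delta^*$ within a factor of 2.*

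**Proof.** The lower bound is Theorem 6. If $P/m\le\log U$, the upper bound follows from Theorem 13, since $\log(mU)\le2\log U$.

If $P/m>\log U$, determine all $2m$ bounds by simultaneous searches with radix $\lfloor P/(2m)\rfloor$. This takes $O(1+\log U/\log(P/m))$ phases, and in this case $\log(P/m)\ge\log\log U$. □

## 6. Example

We illustrate Lemma 4 with $k=1$, where $C=\{4,5\}$. The network $G_1(t,z)$ has three arc-disjoint routes from $s$ to $s'$. The direct arc has capacity $2z$. Each of the other two routes has capacity $\min\{2t-1,\ 8,\ 8t-16\}$. The return arc requires $20t-34$ units.

| $(t,z)$ | Capacity of the routes | Required flow | Feasible |
|---|---|---|---|
| $(3,7)$ | $14+5+5=24$ | $26$ | no |
| $(4,16)$ | $32+7+7=46$ | $46$ | yes |
| $(5,25)$ | $50+8+8=66$ | $66$ | yes |
| $(6,34)$ | $68+8+8=84$ | $86$ | no |

The four parameter vectors are equally spaced on a line. Extrapolating from the two feasible ones, in either direction, produces a cut of value $2(5-4)^2=2$. A correct algorithm that gives both feasible inputs the same answers must still separate them from the two outer inputs. Lemma 5 limits how many feasible inputs can share their answers in this way when there are many copies.

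## 7. Conclusion

We have determined, up to a constant factor, the number of phases of $P\ge m$ linear tests needed to solve the feasibility problem when $m\le U\le2^{\sqrt m}$. With the $2m$ tests per phase used in [3], the answer is $\Theta(\log U/\log\log U)$. In this range, the algorithm of [3] is optimal among deterministic algorithms whose tests involve one bound each, and it is a factor $\Theta(\log\log U)$ from optimal in general.

These results concern phases of simultaneous tests, not running time. Our algorithm finds its predictions by exhaustive search, and we leave open whether the same number of phases can be attained in polynomial time with $O(m)$ tests per phase. We also leave open whether Theorem 6 holds for randomized algorithms that may err on both sides.

## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice-Hall, 1993.

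[2] H. Salehi Fathabadi, M. Ghiyasvand, A new algorithm for solving the feasibility problem of a network flow, Appl. Math. Comput. 192 (2007) 429–438.

[3] M. Ghiyasvand, An $O(mn\log(nU))$ time algorithm to solve the feasibility problem, Appl. Math. Model. 35 (2011) 5276–5285.

[4] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: Proc. 63rd FOCS, 2022, pp. 612–623.

[5] Maximum flow and minimum-cost flow in near-linear time, preprint, arXiv:2612.21496, 2026.

[6] L.G. Valiant, Parallelism in comparison problems, SIAM J. Comput. 4 (1975) 348–355.

[7] H.N. Gabow, Scaling algorithms for network problems, J. Comput. Syst. Sci. 31 (1985) 148–168.

[8] R.K. Ahuja, J.B. Orlin, R.E. Tarjan, Improved time bounds for the maximum flow problem, SIAM J. Comput. 18 (1989) 939–954.

[9] J. Cheriyan, T. Hagerup, K. Mehlhorn, An $o(n^3)$-time maximum-flow algorithm, SIAM J. Comput. 25 (1996) 1144–1170.

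[10] D.M. Kane, S. Lovett, S. Moran, Near-optimal linear decision trees for k-SUM and related problems, arXiv:1705.01720, 2017.

[11] K. Mulmuley, Lower bounds in a parallel model without bit operations, SIAM J. Comput. 28 (1999) 1460–1509.

[12] P.J. Carstensen, Complexity of some parametric integer and network programming problems, Math. Program. 26 (1983) 64–75.

[13] A.C. Yao, R.L. Rivest, On the polyhedral decision problem, SIAM J. Comput. 9 (1980) 343–347.

[14] V. Kaibel, S. Weltge, Lower bounds on the sizes of integer programs without additional variables, Math. Program. 154 (2015) 407–425.

[15] G. Sonnevend, An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming, in: System Modelling and Optimization, Springer, 1986, pp. 866–875.

[16] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Mach. Learn. 2 (1988) 285–318.

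[17] A.J. Hoffman, Some recent applications of the theory of linear inequalities to extremal combinatorial analysis, in: Combinatorial Analysis, American Mathematical Society, 1960, pp. 113–127.

[18] H. Edelsbrunner, Algorithms in Combinatorial Geometry, Springer, 1987.
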